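# A gradient sampling bisection algorithm for nonsmooth nonconvex optimization with inexact information, and a complexity threshold at twice the gradient error

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient sampling proximal bundle method of Hoseini Monjezi and Nobakhtian reaches stationarity up to the gradient error $\bar\theta$, provided that its convexification parameters stay bounded during the run. We obtain the same conclusion, with a different algorithm, from assumptions on the objective alone: it is locally Lipschitz and coercive, and its approximate stationary points form a bounded set. Neither function values nor error bounds are used. If only the points stationary within $\kappa<\bar\theta$ are known to form a bounded set, and function values are inexact, the best accuracy attainable with probability one is $2\bar\theta-\kappa$. We also determine the cost of reaching accuracy $c\bar\theta$ at Goldstein radius $r$, for Lipschitz objectives whose $(r,\bar\theta)$-stationary points lie in a ball of radius $D$. For $1\le c<2$ it is of exact order $(D/r)^{n-1}$ in each fixed dimension $n\ge2$, and it is exponential in $n$ for fixed small $r/D$. For $c>2$ it is $O(D/r)$, independently of $n$. The lower bounds hold for all randomized methods with a small constant failure probability. They require a Lipschitz bound of at least $6\bar\theta$ and a function error bound of at least $8r\bar\theta$.

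**Keywords** Gradient sampling · Inexact information · Nonsmooth optimization · Brouwer degree · Oracle complexity

**Mathematics Subject Classification (2010)** 90C26 · 49J52 · 65K05 · 90C60

## 1 Introduction

When an objective is evaluated by a simulation or by an inner optimization, its values and gradients carry errors that do not vanish. If the objective is also nonsmooth and nonconvex, it is not obvious which accuracy can be guaranteed, or at what cost. This paper studies both questions.

With exact information, gradient sampling (GS) methods converge to stationary points with probability one [4, 17]. Randomized methods find $(r,\varepsilon)$-stationary points in the sense of Goldstein [12] with $O(r^{-1}\varepsilon^{-3})$ evaluations in any dimension [9, 26]. This order is optimal for zero-respecting methods [18], whereas deterministic methods need a number of evaluations exponential in the dimension [11, 19].

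Persistent errors in subgradient methods are treated in [23] and, for semialgebraic functions, in [3]. Noll [20] proves convergence of a bundle method to approximate critical points for certain classes of Lipschitz functions. Berahas, Curtis and Zebiane [2] give a GS method that uses known error bounds and reaches an accuracy tied to those bounds. For smooth problems with biased stochastic gradients, Shyam and Bullins [22] obtain complexity bounds in which the target accuracy is specified up to a constant factor.

The closest works are those of Hare, Sagastizábal and Solodov [13] and of Hoseini Monjezi and Nobakhtian [15]. The main result of [15] states that, with probability one, each accumulation point $x^*$ of the serious iterates of their GSPB algorithm satisfies
$$0\in\partial f(x^*)+\bar B(0,\bar\theta),\tag{1}$$
where $\bar\theta$ bounds the gradient error. Both papers assume that the convexification parameters produced by the algorithm remain bounded. This cannot be checked before the run. Without it, GSPB can miss (1) even on a convex quadratic (Remark 1).

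Here we replace that assumption by a condition on $f$: it is coercive and the solutions of (1) form a bounded set. Under this condition, the interpolated inexact gradients on a fine grid have Brouwer degree one on a large cube, whatever the errors are. Bisection then locates $n+1$ nearby inexact gradients whose convex hull contains zero, and this gives (1) (Theorem 1). Theorem 2 shows exactly how much accuracy is lost when the condition is weakened.

The cost of our algorithm is exponential in the dimension, and Theorem 3 shows that this is unavoidable. Under the restrictions stated there, guaranteeing accuracy $c\bar\theta$ with $c<2$ is as hard as computing a Brouwer fixed point, and our algorithm has the optimal order in each fixed dimension. For $c>2$ the cost does not depend on the dimension. Unlike the bounds in [11, 19], the lower bounds apply to randomized methods.

Several tools are borrowed. Piecewise affine approximation of set-valued maps is standard in fixed point computation [25]. Bisection by degree is developed in [16, 24]; see [6] for its query count. The degree of a coercive gradient field goes back to Krasnosel'skii; see [1]. The lower bounds use a theorem of Chen and Teng [7] and ideas from [5, 14, 21]. Our contribution is the convergence theorem with its sharp constant, the reduction from fixed points to inexact optimization, and the resulting threshold.

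Section 2 collects notation. Section 3 describes the algorithm and Section 4 proves its convergence. Section 5 treats the oracle complexity, and Section 6 concludes.

## 2 Preliminaries

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean norm. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. The projection onto $\bar B(0,1)$ is $\Pi$, and $t_+=\max\{t,0\}$. A function is coercive if all its sublevel sets are bounded.

Let $f$ be locally Lipschitz. It is differentiable on a set $\mathcal D$ of full measure, and its Clarke subdifferential $\partial f$ is upper semicontinuous with compact convex values [8]. For $r,\kappa\ge0$ put
$$\partial_rf(x)=\operatorname{conv}\bigcup_{y\in\bar B(x,r)}\partial f(y),\qquad R_r(x)=\operatorname{dist}(0,\partial_rf(x)),\qquad S(\kappa)=\{x:R_0(x)\le\kappa\}.$$
The set $\partial_rf(x)$ is compact. A point is $(r,\kappa)$-stationary if $R_r(x)\le\kappa$. Condition (1) reads $x^*\in S(\bar\theta)$.

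**Lemma 1** *(i) If $x_k\to x$ and $r_k\to0$, then $R_0(x)\le\liminf_k R_{r_k}(x_k)$.*

*(ii) If a compact set $K$ is disjoint from $S(\kappa)$, then $R_r>\kappa$ on $K$ for all small $r$.*

*Proof* Let $\varepsilon>0$. By upper semicontinuity and convexity, $\partial_{r_k}f(x_k)\subset\partial f(x)+\bar B(0,\varepsilon)$ for large $k$. This proves (i). If (ii) failed, compactness and (i) would give a point of $K\cap S(\kappa)$. ∎

Let $Q$ be a closed cube or ball and let $G:\operatorname{bd}Q\to\mathbb R^n\setminus\{0\}$ be continuous. We write $\deg(G,Q)$ for the Brouwer degree at zero of any continuous extension of $G$ to $Q$. We use its standard properties [10]: normalization, homotopy invariance, additivity and excision. If the degree is nonzero, every continuous extension has a zero.

## 3 The gradient sampling bisection algorithm

We consider the minimization of a locally Lipschitz function $f$ over $\mathbb R^n$. A call to the oracle at $x$ returns $\widehat f(x)$ and $\widehat\nabla f(x)$. The oracle is *admissible* if
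$$|\widehat f(x)-f(x)|\le\bar\delta\ \text{ for all }x,\qquad \|\widehat\nabla f(x)-\nabla f(x)\|\le\bar\theta\ \text{ for }x\in\mathcal D.\tag{2}$$
The errors may depend on the history of the run. A *method* is a measurable, possibly randomized, procedure that accesses $f$ only through the oracle.

Fix a mesh size $h>0$ and take the Freudenthal triangulation with vertex set $h\mathbb Z^n$, which divides each grid cube into $n!$ simplices [25]. To *sample* a vertex $z$, we draw $y_z$ uniformly from $B(z,h)$ and store $g_z=\widehat\nabla f(y_z)$. With probability one, all sample points lie in $\mathcal D$.

On simplices whose vertices have been sampled, let $G$ and $P$ be the piecewise affine interpolants of $g_z$ and $\nabla f(y_z)$, respectively. Only $G$ is known to the algorithm. Each simplex has diameter at most $\sqrt n\,h$, so
$$P(x)\in\partial_rf(x),\qquad\|G(x)-P(x)\|\le\bar\theta\qquad\text{for }r\ge2\sqrt n\,h.\tag{3}$$

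A simplex with vertices $z_j$ carries a bundle of at most $n+1$ gradients, and with it the usual GS subproblem
$$\min\Big\{\Big\|\sum_j\lambda_jg_{z_j}\Big\|:\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.\tag{4}$$
Let $\mathrm{tol}\ge0$. To *examine* a union of simplices, we sample its unsampled vertices and solve (4) on each of its simplices. If some optimal value is at most $\mathrm{tol}$, the search ends at once and returns $x=\sum_j\lambda_jz_j$.

**Procedure** $\mathrm{Search}(D,h)$, where $D/h$ is a power of two.

- (a) Set $Q=[-D,D]^n$ and examine $\operatorname{bd}Q$. If $\deg(G,Q)=0$, stop and report failure.
- (b) While the edge of $Q$ exceeds $h$, cut $Q$ into $2^n$ congruent cubes, examine their boundaries, and replace $Q$ by one of them with nonzero degree.
- (c) Examine $Q$.

**Algorithm 1** The gradient sampling bisection algorithm.

1. *Initialization.* Choose $\mathrm{tol}\ge0$. Set $x^1=0$ and $k=1$.
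2. *New mesh.* Set $h=2^{-k}$ and $D=1$.
3. *Search.* Run $\mathrm{Search}(D,h)$. If it returns a point, call that point $x^{k+1}$ and go to Step 5.
4. *Enlargement.* If $D<2^k$, double $D$ and go to Step 3. Otherwise set $x^{k+1}=x^k$.
5. *Update.* Increase $k$ by one and go to Step 2.

A degree is needed only after a boundary has been examined without success. Then $G$ has no zero on that boundary, so the degree is defined. It is obtained from the stored gradients by a finite computation [16, 24].

**Remark 1** Convexity and smoothness of $f$ cannot replace the boundedness assumption in [15]. Take $f(x)=K\|x\|^2$ and a starting point with $f(x^1)=\bar\delta>0$. Let all information be exact, except that $\widehat f(x^1)=0$. A serious step of GSPB must strictly decrease $\widehat f$, so none occurs. Yet $\|\nabla f(x^1)\|=2\sqrt{K\bar\delta}$ can be arbitrarily large.

Our assumption that $S(\bar\theta)$ is bounded holds, for every $\bar\theta$, whenever
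$$\min_{\xi\in\partial f(x)}\langle\xi,x\rangle/\|x\|\to\infty\quad\text{as }\|x\|\to\infty.$$
This covers the example above. It also covers the five Ferrier families in the noise experiments of [15]. Their components $H_i(x)=ix_i^2-2x_i+\sum_jx_j$ satisfy $\langle\nabla H_i(x),x\rangle=2H_i(x)+O(\|x\|)$ and $\sum_iH_i(x)\ge\|x\|^2-O(\|x\|)$.

## 4 Global convergence

We first compute the degree of the exact gradient field. The proof adapts the classical flow argument for smooth functions [1].

**Lemma 2** *Let $f$ be locally Lipschitz and coercive, and let $Q=[-D,D]^n$ contain $S(0)$ in its interior. Suppose that $r>0$ and $R_r>0$ on $\operatorname{bd}Q$. Then every continuous map $P$ with $P(x)\in\partial_rf(x)$ on $\operatorname{bd}Q$ has $\deg(P,Q)=1$.*

*Proof* Let $a=\max_Qf$. Choose a closed ball $U$ centered at zero whose interior contains $\{f\le a+1\}$. Put $b=\max_Uf$ and $A=\{f\le b+2\}$, a compact set.

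Let $F$ be the convolution of $f$ with a smooth probability density supported in $\bar B(0,s)$, where $s\le r$. Then $\nabla F(x)\in\partial_sf(x)$. By Lemma 1(ii), for small $s$ we have $\nabla F\ne0$ on $A\setminus\operatorname{int}Q$. We may also assume $|F-f|\le1/2$ on $A$.

Let $\varphi_t$ be the flow of $-\nabla F$, and let $x\in\operatorname{bd}U$. As long as $\varphi_t(x)\in A$, we have $f(\varphi_t(x))\le F(x)+1/2\le b+1$. Hence the trajectory never leaves $A$. Outside $Q$ it decreases $F$ at a uniformly positive rate. So there is $T>0$, independent of $x$, such that it meets $Q$ by time $T$. It follows that $f(\varphi_T(x))\le a+1$, and thus $\|\varphi_T(x)\|<\|x\|$.

The maps $x\mapsto(x-\varphi_t(x))/t$, $0<t\le T$, extend continuously to $\nabla F$ at $t=0$. They do not vanish on $\operatorname{bd}U$, because $F(\varphi_t(x))<F(x)$. At $t=T$ the map has positive inner product with $x$, so it is homotopic to the identity without zeros. Therefore $\deg(\nabla F,U)=1$, and excision gives $\deg(\nabla F,Q)=1$.

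On $\operatorname{bd}Q$, both $P(x)$ and $\nabla F(x)$ lie in the convex set $\partial_rf(x)$, which excludes zero. The linear homotopy between them completes the proof. ∎

**Lemma 3** *Let $r\ge2\sqrt n\,h$. With probability one, $\mathrm{Search}(D,h)$ has the following properties.*

*(i) It makes at most $4n(4D/h)^{n-1}$ oracle calls.*

*(ii) Unless it fails in (a), it returns $x\in[-D,D]^n$ with $R_r(x)\le\bar\theta+\mathrm{tol}$.*

*(iii) It does not fail if $f$ is coercive, $S(0)\subset(-D,D)^n$, and $R_r>(\bar\theta-\mathrm{tol})_+$ on the boundary of $[-D,D]^n$.*

*Proof* (i) Put $N=2D/h$. The first boundary has at most $2n(2N)^{n-1}$ vertices. Cutting a cube with $m$ cells per edge adds at most $n(2m)^{n-1}$ vertices. Sum over $m=N,N/2,\dots,2$.

(ii) Extend $G$ by assigning arbitrary values to the unsampled vertices. By additivity, a cube of nonzero degree is available at each pass of (b). If (c) is reached, $G$ has a zero in $Q$, so (4) has value zero on some simplex. Every returned point satisfies $\|G(x)\|\le\mathrm{tol}$, and (3) gives the claim.

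(iii) Suppose that examining $\operatorname{bd}Q$ returns no point. Then on $\operatorname{bd}Q$ we have $\|G\|>\mathrm{tol}$ and $\|P\|>\bar\theta-\mathrm{tol}$. If the segment from $P(x)$ to $G(x)$ contained zero, then
$$\|G(x)-P(x)\|=\|G(x)\|+\|P(x)\|>\bar\theta,$$
contrary to (3). Hence $\deg(G,Q)=\deg(P,Q)$, which is one by Lemma 2. ∎

**Theorem 1** *Let $f$ be locally Lipschitz and coercive, and let the oracle be admissible.*

*(i) If $S(\bar\theta)$ is bounded and $\mathrm{tol}=0$, then with probability one the sequence $\{x^k\}$ of Algorithm 1 is bounded and all its accumulation points satisfy (1).*

*(ii) More generally, let $S(\kappa)$ be bounded for some $\kappa\ge0$, and let $\mathrm{tol}=(\bar\theta-\kappa)_+$. Then with probability one $\{x^k\}$ is bounded and all its accumulation points lie in $S(\max\{\bar\theta,2\bar\theta-\kappa\})$.*

*In both cases, with $r_k=2\sqrt n\,2^{-k}$, we have $R_{r_k}(x^{k+1})\le\bar\theta+\mathrm{tol}$ for all large $k$. The first $k$ iterations make $O(r_k^{1-n})$ oracle calls, with a constant depending on the problem.*

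*Proof* Part (i) is part (ii) with $\kappa=\bar\theta$. Choose a power of two $D^*\ge1$ with $S(\kappa)\subset(-D^*,D^*)^n$. By Lemma 1(ii), for all large $k$ we have $R_{r_k}>\kappa\ge(\bar\theta-\mathrm{tol})_+$ on the boundary of this cube.

By Lemma 3, every sufficiently late iteration therefore succeeds with some $D\le D^*$. Its output satisfies
$$x^{k+1}\in[-D^*,D^*]^n,\qquad R_{r_k}(x^{k+1})\le\bar\theta+\mathrm{tol}=\max\{\bar\theta,2\bar\theta-\kappa\}.$$
Lemma 1(i) gives the assertion on accumulation points. The number of calls follows by summing the bound of Lemma 3(i) over $D$ and over the iterations. ∎

The accuracy in Theorem 1 is optimal for every $\kappa$, even with unlimited computation and arbitrarily small function errors. We regard a finite sequence as repeating its last term.

**Theorem 2** *Let $\bar\delta,\bar\theta>0$, $\kappa\ge0$ and $0\le\vartheta<\max\{\bar\theta,2\bar\theta-\kappa\}$. No method has the following property: for every coercive locally Lipschitz $f$ with $S(\kappa)$ bounded, and every admissible oracle, it generates with probability one a sequence whose set of accumulation points is a nonempty subset of $S(\vartheta)$.*

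*Proof* Suppose that such a method exists. Choose $\kappa'>\kappa$ and a vector $v$ with $\|v\|<\bar\theta$ such that $\bar\theta+(\|v\|-\kappa')_+>\vartheta$. Put
$$f_0(x)=\kappa'\sqrt{1+\|x\|^2},\qquad g(x)=\nabla f_0(x)+v.$$
Then $\|g\|\ge(\|v\|-\kappa')_+$ everywhere. The function $f_0$ belongs to the stated class, and the oracle $(f_0,g)$ is admissible for it. With this oracle, the generated sequence therefore has an accumulation point almost surely.

There is a point $z$ such that every ball around $z$ contains an accumulation point with positive probability. Otherwise $\mathbb R^n$ would be covered by countably many balls, each almost surely free of accumulation points.

Choose a unit vector $u$ with $g(z)=\|g(z)\|u$, and set $w=v+\bar\theta u$. Define
$$m(x)=\big(\bar\delta-(\bar\theta-\|v\|)\|x-z\|\big)_+,\qquad \phi(x)=\max\big\{-m(x),\min\{\langle w,x-z\rangle,m(x)\}\big\}.$$
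The function $\phi$ has compact support and $|\phi|\le\bar\delta$. Its subgradients lie in the convex hull of $w$ and $\bar B(0,\bar\theta-\|v\|)$, hence in $\bar B(v,\bar\theta)$. Thus $f=f_0+\phi$ belongs to the class, and the same oracle is admissible for it.

Near $z$ we have $\nabla f=\nabla f_0+w$, so $\|\nabla f(z)\|=\|g(z)\|+\bar\theta>\vartheta$. Some ball around $z$ is therefore disjoint from the set $S(\vartheta)$ of $f$. The law of the generated sequence has not changed, which is a contradiction. ∎

**Remark 2**

(i) With $\mathrm{tol}=0$, Algorithm 1 uses no function values and no knowledge of $\bar\delta$, $\bar\theta$ or the size of $S(\bar\theta)$.

(ii) It can be attached to GSPB as a safeguard. Run GSPB unchanged, and carry out iteration $k$ of Algorithm 1 when the convexification parameter first exceeds $2^k$. If the parameters stay bounded, which is the case treated in [15], the extra work is finite. Otherwise the whole sequence $\{x^k\}$ is generated, and Theorem 1 applies to it under the assumptions on $f$ stated there.

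## 5 Oracle complexity

Fix $L,\bar\theta>0$ and $0<r\le D$. Let $\mathcal F$ be the class of coercive $L$-Lipschitz functions on $\mathbb R^n$ such that
$$R_r(x)>\bar\theta\quad\text{whenever }\|x\|\ge D.$$
A method is *$(c,\beta)$-accurate* if, for every $f\in\mathcal F$ and every admissible oracle, it returns a point with $R_r(x)\le c\bar\theta$ with probability at least $1-\beta$. It may know all the parameters. Its *cost* is its worst-case expected number of oracle calls. Let $\mathcal N(c,\beta)$ be the infimum of the costs of such methods.

**Theorem 3** *(i) For $c\ge1$, we have $\mathcal N(c,0)\le4n(16\sqrt n\,D/r)^{n-1}$.*

*(ii) For $c>2$, we have $\mathcal N(c,0)\le CD/r$, where $C$ depends only on $c$ and $L/\bar\theta$.*

*Now let $1\le c<2$, $\beta\le(2-c)/384$, $L\ge6\bar\theta$ and $\bar\delta\ge8r\bar\theta$.*

*(iii) There is $b=b(n,c)>0$ such that $\mathcal N(c,\beta)\ge b\,(D/r)^{n-1}$ whenever $r\le bD$.*

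*(iv) There is an absolute constant $a_0>0$ such that, for $n\ge5$,*
$$\mathcal N(c,\beta)\ge\frac1{24n}\Big(a_0(2-c)^2\frac Dr\Big)^{(n-4)/4}-1.$$

### 5.1 Upper bounds

*Proof of (i)* Run $\mathrm{Search}(D,h)$ with $\mathrm{tol}=0$ and the largest $h=2^{-j}D$ not exceeding $r/(2\sqrt n)$. Then $h>r/(4\sqrt n)$, and Lemma 3 applies. ∎

Part (ii) is a direct adaptation of the method of Cutkosky, Mehta and Orabona [9]. We include it to locate the threshold.

*Proof of (ii)* Put $\varepsilon=(c-2)\bar\theta$, $L'=L+\bar\theta$ and $T=\lceil4L'^2/\varepsilon^2\rceil$. The method runs in blocks. The first starts at zero, and each later one starts where its predecessor ended. A block starting at $z_1$ sets $d_1=0$ and, for $t=1,\dots,T$,
$$z_{t+1}=z_t-\frac r{2T}d_t,\qquad g_t=\widehat\nabla f(y_t),\qquad d_{t+1}=\Pi\Big(d_t+\frac{g_t}{L'\sqrt T}\Big).$$
Here $y_t$ is a uniform point of $[z_t,z_{t+1}]$ plus an independent uniform point of $B(0,r/2)$. Let $\bar g$ be the mean of the $g_t$. If $\|\bar g\|\le\bar\theta+\varepsilon$, the method returns $z_1$. All $y_t$ lie in $\bar B(z_1,r)$, so then $R_r(z_1)\le c\bar\theta$ almost surely.

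For $\|d\|\le1$, expanding $\|d_{t+1}-d\|^2$ and summing gives $\sum_t\langle g_t,d-d_t\rangle\le L'\sqrt T$. Consequently
$$\frac1T\sum_t\langle\nabla f(y_t),d_t\rangle\ge\|\bar g\|-\bar\theta-\frac\varepsilon2.\tag{5}$$

Let $\tilde f(x)$ be the average of $f$ over $B(x,r/2)$. Given the past, the expected decrease of $\tilde f$ in a block is $r/2$ times the expectation of the left side of (5). Since $f$ has a minimizer in $B(0,D)$, the total decrease is at most $2LD$.

The right side of (5) exceeds $\varepsilon/2$ in every nonterminal block, and it is always at least $-\bar\theta-\varepsilon/2$. If $K$ is the number of blocks, summation gives, for every $J$,
$$\frac r2\Big(\frac\varepsilon2\,\mathbb E\min\{K,J\}-\bar\theta-\varepsilon\Big)\le2LD.$$
Hence $\mathbb EK\le8LD/(r\varepsilon)+2(\bar\theta+\varepsilon)/\varepsilon$. Multiplying by $T$ proves (ii). ∎

### 5.2 A reduction from fixed points

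From now on the assumptions preceding Theorem 3(iii) are in force, and $\gamma=(2-c)/12$. Replacing $f$ by $(3/D)f(Dx/3)$ preserves $L$, $\bar\theta$, $D/r$ and $\bar\delta/r$, so we take $D=3$.

Consider maps $\Phi:\mathbb R^n\to\bar B(0,1)$ given by a finite sum
$$\Phi(x)=\sum_i\alpha_i(x)p_i,\qquad\|p_i\|\le1.$$
We say that $\Phi$ has *type $(m,\Lambda)$*, with $m,\Lambda\ge1$, if each $\alpha_i$ is $\Lambda$-Lipschitz and at most $m$ of them are nonzero at any point.

The next proof hides $\Phi$ in the gradient error. It then adds an oscillation that the oracle does not reveal. Away from approximate fixed points, this oscillation raises the true gradient to almost $2\bar\theta$ with constant probability.

**Lemma 4** *Let $0<\varepsilon\le1$ and*
$$r\le\frac{\gamma^2\varepsilon}{72m^2\Lambda}.\tag{6}$$
*A $(c,\beta)$-accurate method of cost $W$ yields a procedure that, for every $\Phi$ of type $(m,\Lambda)$, evaluates $\Phi$ at most $12W$ times and finds $x$ with $\|x-\Phi(x)\|<\varepsilon$ with probability at least $2/3$.*

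*Proof* **The oracle.** Let $f_0$ be the radial $C^1$ function that vanishes on $\bar B(0,1)$ and has gradient $4\bar\theta\min\{1,\|x\|-1\}\,x/\|x\|$ outside it. Put $s=(1-2\gamma)\bar\theta$ and
$$u(x)=\Pi\Big(\frac{x-\Phi(x)}\varepsilon\Big),\qquad\widehat f=f_0,\qquad\widehat\nabla f=\nabla f_0+su.\tag{7}$$
One call needs one evaluation of $\Phi$. Since $\|\Phi\|\le1$, we have $\langle\nabla f_0,u\rangle\ge0$. Since $\Phi$ is $2m\Lambda$-Lipschitz, (6) gives
$$\|u(y)-u(x)\|\le\gamma\quad\text{for }\|y-x\|\le r.\tag{8}$$

**A random objective.** Let $a=\gamma\varepsilon/m$, draw $\tau$ uniformly from $(0,a)$, and define the 1-Lipschitz function
$$e(x)=\Lambda^{-1}\min_i\operatorname{dist}(\alpha_i(x),\tau+a\mathbb Z).$$
If $e(x)>0$, each $\alpha_i(x)$ lies in an open interval between consecutive points of $\tau+a\mathbb Z$. Let $\tilde\alpha_i(x)$ be the unique multiple of $a$ in that interval, and put $q(x)=\sum_i\tilde\alpha_i(x)p_i$.

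The map $q$ is locally constant on $\{e>0\}$. Zero coefficients are rounded to zero, so $\|q-\Phi\|\le ma=\gamma\varepsilon$. Thus $\tilde u(x)=\Pi((x-q(x))/\varepsilon)$ satisfies $\|\tilde u-u\|\le\gamma$.

Put $A=(2-3\gamma)\bar\theta$. Let $\sigma$ be the periodic sawtooth that rises from zero with slope $A$ over a length $4r$ and then returns to zero with slope $-\gamma\bar\theta$. Its height is at most $8r\bar\theta$ and its period is at most $8r/\gamma$. Draw $\omega$ uniformly from one period, independently of $\tau$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\nabla\psi(z)=\Pi(z/\varepsilon)$. Define
$$\phi(x)=\min\big\{\sigma\big(\psi(x-q(x))+\omega\big),\ \gamma\bar\theta e(x)\big\}\quad\text{if }e(x)>0,$$
and $\phi(x)=0$ otherwise. Set $f=f_0+\phi$.

**Admissibility.** We have $0\le\phi\le8r\bar\theta\le\bar\delta$. On $\{e>0\}$, the chain rule and the rule for a minimum give
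$$\partial\phi(x)\subset\operatorname{conv}\big(\bar B(0,\gamma\bar\theta)\cup\{A\tilde u(x)\}\big)\subset\bar B(su(x),\bar\theta).$$
The second inclusion holds because $s+\gamma\bar\theta\le\bar\theta$ and $\|A\tilde u-su\|\le(A-s)+s\gamma\le\bar\theta$.

Together with $0\le\phi\le\gamma\bar\theta e$, this shows that $\phi$ is $2\bar\theta$-Lipschitz on $\mathbb R^n$. Points with $e=0$ minimize $\phi$, so its gradient vanishes there whenever it exists. Hence (7) is admissible for $f$.

The function $f$ is coercive and $6\bar\theta$-Lipschitz. If $\|x\|\ge3$ and $\|y-x\|\le r\le1$, every $\xi\in\partial f(y)$ satisfies
$$\langle\xi,x/\|x\|\rangle\ge4\bar\theta\sqrt{8/9}-2\bar\theta>\bar\theta.$$
So $f\in\mathcal F$ for every $(\tau,\omega)$.

**Large residuals.** Fix $x$ with $\|x-\Phi(x)\|\ge\varepsilon$, so that $\|u(x)\|=1$. The numbers $\alpha_i(x)$ take at most $m+1$ values. By (6),
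$$\mathbb P\big(e(x)\le9r/\gamma\big)\le(m+1)\frac{18r\Lambda}{\gamma a}\le\frac12.$$
Given $\tau$ with $e(x)>9r/\gamma$, the number $\psi(x-q(x))+\omega$ lies in the open middle half of a rising interval with probability at least $\gamma/4$.

Suppose that both events occur. On a neighborhood of $\bar B(x,r)$, the map $q$ is constant, $\gamma\bar\theta e$ exceeds the height of $\sigma$, and the argument of $\sigma$ stays in that rising interval. So $\nabla f=\nabla f_0+A\tilde u$ there. By (8), for $y\in\bar B(x,r)$,
$$\langle\nabla f(y),u(x)\rangle\ge-4\gamma\bar\theta+A(1-2\gamma)\ge(2-11\gamma)\bar\theta>c\bar\theta.$$
Therefore $R_r(x)>c\bar\theta$ with probability at least $\gamma/8$.

**Conclusion.** Run the method with the oracle (7). Its output $\hat x$ is independent of $(\tau,\omega)$. Averaging its failure probability over $(\tau,\omega)$ gives
$$\frac\gamma8\,\mathbb P\big(\|\hat x-\Phi(\hat x)\|\ge\varepsilon\big)\le\beta\le\frac\gamma{32}.$$
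Thus $\|\hat x-\Phi(\hat x)\|<\varepsilon$ with probability at least $3/4$. By Markov's inequality, allowing only $12W$ calls loses probability at most $1/12$. ∎

### 5.3 The lower bound in fixed dimension

A *discrete Brouwer function* is a map $F$ from the grid $\{1,\dots,N\}^n$ to $\{0,\pm e_1,\dots,\pm e_n\}$, where the $e_i$ are the coordinate vectors, with two properties:

- $z+F(z)$ always belongs to the grid;
- $\|F(z)-F(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$.

Such a map has a zero. The theorem of Chen and Teng [7] states that, for fixed $n\ge2$, every randomized algorithm that finds a zero of each discrete Brouwer function with probability at least $2/3$ needs $\Omega(N^{n-1})$ evaluations in the worst case.

*Proof of Theorem 3(iii)* Put $\ell=1/(N\sqrt n)$, and let $\pi$ be the projection onto the cube $C=[\ell,N\ell]^n\subset\bar B(0,1)$. Let $\bar F$ be the multilinear interpolant of $F$, and set
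$$\Phi(x)=\pi(x)+\ell\,\bar F(\pi(x)/\ell).$$
This is a convex combination of points $\ell(z+F(z))$, so $\Phi(x)\in C$. With its coordinates as coefficients, $\Phi$ has type $(n,1+\sqrt n)$. One evaluation of $\Phi$ needs at most $2^n$ evaluations of $F$.

Consider a grid cell containing $\pi(x)/\ell$. No two of its corners carry opposite nonzero vectors. If none of them is a zero of $F$, then $\|\bar F(\pi(x)/\ell)\|_1=1$, and hence
$$\|x-\Phi(x)\|\ge\|\pi(x)-\Phi(x)\|\ge\frac{\ell}{\sqrt n}=\frac1{nN}=:\varepsilon.$$
A point with $\|x-\Phi(x)\|<\varepsilon$ thus reveals a zero of $F$ after $2^n$ further evaluations.

Condition (6) holds for $N=\lfloor\gamma^2/(72n^3(1+\sqrt n)r)\rfloor$. By Lemma 4 and [7], the cost $W$ of any $(c,\beta)$-accurate method satisfies $2^n(12W+1)=\Omega(N^{n-1})$. ∎

### 5.4 The lower bound in high dimension

We place all approximate fixed points near the end of a long random path. The map moves forward on the path and backward in a layer around it, following the idea of Hirsch, Papadimitriou and Vavasis [14]; see [21] for a Euclidean version. The final argument is of the type used in [5].

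*Proof of Theorem 3(iv)* Define $\rho>0$ by $\rho^2=C_0r/\gamma^2$, where $C_0=72\cdot9\cdot240\cdot32$. With $a_0=1/(432C_0)$, we have $\rho^{-2}=a_0(2-c)^2D/r$. The claim is trivial unless $\rho<1$. Condition (6) holds with
$$m=3,\qquad\Lambda=240/\rho,\qquad\varepsilon=\rho/32.$$
Take a $(c,\beta)$-accurate method of finite cost $W$, and put $K=\lfloor12W\rfloor$ and $M=2K+4$.

**The path.** Draw $p_0,\dots,p_M$ independently and uniformly from $\bar B(0,1)$. Let $v_j$ be the volume of the unit ball of $\mathbb R^j$. A uniform point lies within $\rho$ of a given subspace of dimension at most four with probability at most
$$\frac{v_4v_{n-4}}{v_n}\rho^{n-4}\le\frac{n^2}8\rho^{n-4}=:\zeta.\tag{9}$$
Call the points *separated* if, for all indices $i,i'$ with $|i-i'|=1$ and all $0\le j<M$,
$$\operatorname{dist}\big(p_i,\operatorname{span}\{p_l:l\in\{0,i',j,j+1\},\ l\ne i\}\big)>\rho.$$
This fails with probability at most $2M^2\zeta$. For the moment assume that it holds.

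For $t\in[0,M]$ put $\chi_i(t)=(1-|t-i|)_+$ and $\Gamma(t)=\sum_i\chi_i(t)p_i$. An argument outside $[0,M]$ is replaced by the nearest endpoint. Let $z=\sum_la_lp_l$ be a convex combination supported on some set $\{0,j,j+1\}$. Separation gives
$$\|\Gamma(t)-z\|\ge\rho\,|\chi_i(t)-a_i|\quad\text{whenever }\chi_i(t)>0.\tag{10}$$
Define the $(2/\rho)$-Lipschitz functions
$$w_i(x)=\max_{0\le t\le M}\Big(\chi_i(t)-\frac2\rho\|x-\Gamma(t)\|\Big)_+.$$
By (10),
$$w_i(z)\le a_i,\qquad w_i(\Gamma(t))=\chi_i(t).\tag{11}$$

Only consecutive $w_i$ can be positive at the same point. Indeed, suppose $w_i(x),w_j(x)>0$ with $|i-j|\ge2$. Let $t,t'$ be the respective maximizers, and assume by symmetry that $\chi_i(t)\ge\chi_j(t')$. Then $\|\Gamma(t)-\Gamma(t')\|<\rho\chi_i(t)$ and $\chi_i(t')=0$, contradicting (10).

**The map.** Put $\lambda=\sum_iw_i$. Where $\lambda>0$, put $t=\sum_iiw_i/\lambda$, so that $w_i=\lambda\chi_i(t)$. Let $\mu$ be $4\lambda-1$ truncated to $[0,1]$, and let $\nu$ be $16\lambda-10$ truncated to $[-2,2]$. Define
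$$\Phi=(1-\mu)p_0+\mu\,\Gamma(t+\nu),\tag{12}$$
with $\Phi=p_0$ where $\mu=0$. Its coefficients are $\alpha_i=(1-\mu)\mathbf 1_{\{i=0\}}+\mu\chi_i(t+\nu)$, and at most three are nonzero.

We have $\sum_i|w_i(x')-w_i(x)|\le8\|x'-x\|/\rho$. Hence $\lambda$, $\mu$ and $\nu$ have Lipschitz constants $8/\rho$, $32/\rho$ and $128/\rho$. If $\lambda(x)>1/5$ and $x'$ is close to $x$, every index active at either point is within two of $t(x)$. Therefore
$$|t(x')-t(x)|=\frac{\big|\sum_i(i-t(x))(w_i(x')-w_i(x))\big|}{\lambda(x')}\le\frac{80}\rho\|x'-x\|.$$
The $\alpha_i$ are constant on $\{\lambda<1/4\}$. It follows that $\Phi$ has type $(3,240/\rho)$.

**Approximate fixed points.** We claim that
$$\|x-\Phi(x)\|<\varepsilon\quad\Longrightarrow\quad w_i(x)>0\ \text{ for some }i\ge M-1.\tag{13}$$
For such $x$, the values of each $w_i$ at $x$ and $\Phi(x)$ differ by less than $1/16$, and those of $\lambda$ by less than $1/4$. There are two cases, with $\lambda,t,\mu,\nu$ evaluated at $x$.

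- If $\Phi(x)$ lies on the path, then (11) gives $\lambda>3/4$. Hence $\mu=1$ and $\nu=2$.
- Otherwise (12) forces $1/4<\lambda<1/2$, $\nu=-2$ and $t>2$.

In both cases let $i$ be an integer nearest to $t$. Then $w_i(x)\ge\lambda/2>1/8$, so $\alpha_i(x)\ge w_i(\Phi(x))>0$ by (11).

In the second case $i\ge2$ and $\alpha_i(x)=\mu\chi_i(t-2)=0$, a contradiction. In the first case $\alpha_i(x)=\chi_i(t+2)$, which vanishes unless $t>M-2$. This proves (13).

**Counting evaluations.** We no longer assume separation. Run the procedure of Lemma 4, padded to exactly $K$ queries, with modified answers. At the $j$th query, set $w_i=0$ for all $i>2j$ before computing $\lambda$, $t$ and (12). Extend the procedure arbitrarily to answers on which it is undefined. Call the queries $x_1,\dots,x_K$ and the output $x_{K+1}$.

The function $w_i$ involves only $p_i$ and its neighbors. So the $j$th answer depends only on $x_j$ and $p_0,\dots,p_{2j+2}$. By induction, $x_j$ depends only on the internal randomness and $p_0,\dots,p_{2j}$.

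If $w_i(x_j)>0$, the definition of $w_i$ shows that $p_i$ is within $\rho/2$ of the span of $x_j$ and the neighbors of $p_i$. For $i>2j$ this span is independent of $p_i$. By (9), the event then has probability at most $\zeta$.

Thus, outside an event of probability at most $2M^2\zeta+(K+1)M\zeta\le3M^2\zeta$, the points are separated and $w_i(x_j)=0$ for all $j\le K+1$ and $i>2j$. In that case the modified run coincides with the true run. Since $2(K+1)=M-2$, (13) shows that the procedure fails.

For every separated configuration, however, Lemma 4 gives success with probability at least $2/3$. Hence $3M^2\zeta\ge2/3$, and
$$24W+4\ge M\ge\rho^{-(n-4)/2}/n.$$
This proves (iv). ∎

## 6 Conclusions

For coercive locally Lipschitz objectives with a bounded approximate stationary set, stationarity at the level of the gradient error is attainable with probability one, without any assumption on the run. When the boundedness condition is weakened, the loss of accuracy is known exactly. Under the assumptions of Theorem 3, accuracy $c\bar\theta$ costs $\Theta((D/r)^{n-1})$ calls in fixed dimension for $1\le c<2$, and $O(D/r)$ calls in every dimension for $c>2$.

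These results are theoretical, and we report no numerical experiments. Algorithm 1 is practical only in low dimension. We have not determined the complexity at $c=2$, or for function errors below $8r\bar\theta$.
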